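\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal A}
\newcommand{\FR}{\mathsf F}
\newcommand{\NR}{\mathsf S}
\newcommand{\CS}{\mathsf C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\DGD}{\mathsf{DG\_D}}

\begin{document}

\title{A Short Proof of NP-Hardness for the Threshold Problem of Decomposition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Decomposition games, introduced by Liu and Wei, model the grouping of software
requirements into components. The basic threshold problem asks: {\em Does a
given game have a solution in which some coalition attains a given utility?}
The main theorem of Liu and Wei states that this problem is NP-hard when
$\lambda<-\gamma$, where $\lambda$ is the penalty for grouping irrelevant
requirements and $\gamma$ is the weight of design constraints. We give a short
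proof by a reduction from $3$-colourability. The coalitions that attain the
threshold are exactly the colourings, and the three cyclic shifts of a
colouring form a solution. The proof uses neither scenarios nor a tradeoff
matrix. With more colours, the same construction gives NP-hardness for every
fixed $\lambda<0$.
\end{abstract}

\section{Introduction}
Coalition games describe how players with partly opposed interests sort
themselves into groups. Liu and Wei~\cite{LW} brought them to attribute driven
design~\cite{BKB}, a method for deriving a software architecture from its
requirements. In their {\em decomposition game} the players are the
requirements, and a {\em solution} is a partition whose parts gain neither by
shrinking nor by merging. Their main theorem~\cite[Thm.~13]{LW} says that, when
the constants of the model satisfy $\lambda<-\gamma$, it is NP-hard to decide
whether some solution has a coalition of at least a given utility.

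The obstacle to a reduction is that payoffs cannot be chosen freely. They come
from Jaccard indices, so the worth of a pair of requirements depends on how
many constraints each of them has. The argument in~\cite{LW}, which is the only
earlier one we know, makes the payoffs uniform by a gadget. It reduces from the
clique problem, replaces each of the $n$ nodes by a block of $n$ scenarios,
routes the edges through a matching between the blocks, and writes this
matching into a tradeoff matrix. It then sets out to describe all cohesive
coalitions and all solutions. Two observations about colourings let us do
without these steps.

\paragraph{(1). A colouring uses every node once.}
Suppose the players are node--colour pairs, and the worth of two compatible
players depends only on their nodes. Then all colourings have the same utility,
and we can compute it without knowing any colouring. The payoffs therefore need
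not be uniform.

\paragraph{(2). The shifts of a colouring partition the players.}
Rotating the colours turns one coalition of maximum utility into a partition
made entirely of such coalitions. This hands us a solution, with no players
left over to arrange.

\paragraph*{\bf Our contribution.}
We prove the theorem of Liu and Wei under its original hypothesis
$\lambda<-\gamma$ (Thm.~\ref{thm:main}). The only outside result we use is the
NP-hardness of $3$-colourability. The instances consist of functional
requirements and two-element constraints, so hardness holds whatever tradeoff
matrix is prescribed. By using more colours and changing one estimate, we
extend the theorem to every fixed $\lambda<0$ (Thm.~\ref{thm:all}). The new
proof also avoids a gap in the arXiv version of~\cite{LW}, which we describe in
Section~\ref{sec:related}.

\paragraph*{\bf Paper organisation.}
Section~\ref{sec:game} recalls the part of the model that we need.
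Section~\ref{sec:solving} contains the proofs. Section~\ref{sec:related}
compares them with earlier work and credits their ingredients, and
Section~\ref{sec:conclusion} concludes.

\section{Decomposition Games}\label{sec:game}
The model in this section is that of~\cite{LW}. It suffices to prove hardness
for inputs without scenarios, so we leave out the payoff rules for scenarios.

\subsection{Attribute Primitives}
An {\em attribute primitive} $\A=(\FR,\NR,\CS,\prec,\approx,\hookrightarrow)$
has a finite set $\FR$ of {\em functional requirements}, a finite set $\NR$ of
{\em scenarios}, and a family $\CS$ of subsets of $\FR\cup\NR$ called
{\em constraints}. It also carries a dependency order $\prec$ on $\FR$, an
equivalence relation $\approx$ on $\NR$, and a derivation relation
${\hookrightarrow}\subseteq\NR\times\FR$. For $r\in\FR$ write
\begin{gather*}
c(r)=\{t\in\CS\mid r\in t\},\qquad f(r)=\{s\in\FR\mid r\preceq s\},\\
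d^{-1}(r)=\{s\in\NR\mid s\hookrightarrow r\}.
\end{gather*}
We shall call $\A$ {\em plain} if $\NR$ and the three relations are empty and
every constraint has exactly two elements.

\subsection{Relevance and Utility}
Fix constants $\alpha,\beta,\gamma>0$ with $\alpha+\beta+\gamma=1$, and a
{\em penalty} $\lambda<0$. Let $J(X,Y)=|X\cap Y|/|X\cup Y|$ be the Jaccard
index, where $J(\varnothing,\varnothing)=0$ as in~\cite[Example~2]{LW}. The
{\em relevance index} of distinct $r,s\in\FR$ is
\[
\sigma(r,s)=\alpha J(d^{-1}(r),d^{-1}(s))+\beta J(f(r),f(s))
            +\gamma J(c(r),c(s))
\]
if at least one of these three pairs of sets intersects, and
$\sigma(r,s)=\lambda$ otherwise. In a plain primitive we have
$d^{-1}(r)=\varnothing$ and $f(r)=\{r\}$, and the only constraint that $r$ and
$s$ can share is $\{r,s\}$. Hence
\begin{equation}\label{eq:sigma}
\sigma(r,s)=
\begin{cases}
\dfrac{\gamma}{|c(r)|+|c(s)|-1}&\text{if }\{r,s\}\in\CS,\\[2ex]
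\lambda&\text{otherwise.}
\end{cases}
\end{equation}

The players of the {\em decomposition game} $G_\A$ are the elements of
$\FR\cup\NR$, and a {\em coalition} is a set of players. For $D\subseteq\FR$,
the {\em utility} $\nu(D)$ is the sum of $\sigma(r,s)$ over all unordered pairs
of distinct $r,s\in D$. Thus a member $r\in D$ contributes
\begin{equation}\label{eq:rho}
\rho(r,D):=\sum_{s\in D\setminus\{r\}}\sigma(r,s)
          =\nu(D)-\nu(D\setminus\{r\}).
\end{equation}

\subsection{Solution Concept}
\begin{definition}[Solution]\label{def:solution}
A partition $(D_1,\ldots,D_k)$ of the players is a {\em solution} of $G_\A$ if
it is
\begin{enumerate}
\item {\em cohesive}: $\nu(X)<\nu(D_i)$ for all $i$ and all $X\subsetneq D_i$;
and
\item {\em expansion-free}: $\nu(D_i\cup D_j)<\max\{\nu(D_i),\nu(D_j)\}$ for
all $i\neq j$.
\end{enumerate}
\end{definition}

\paragraph*{\textit{Remark.}}
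In~\cite{LW} the first condition is printed with $\subseteq$, which has to mean
proper inclusion. The existence theorem there also tacitly exempts
$X=\varnothing$ and allows ties in the second condition. Our proofs are valid
with or without these two relaxations: Our yes-instances have a solution in the
strict sense of Def.~\ref{def:solution}, and in our no-instances no coalition
at all attains the threshold.

\section{Solving Decomposition Games}\label{sec:solving}
The threshold problem $\DGD$ of~\cite{LW} is the following.

\smallskip
\qquad INPUT: An attribute primitive $\A$ and a number $w>0$

\qquad QUESTION: Does some solution of $G_\A$ have a part $D$ with
$\nu(D)\geq w$?

\smallskip\noindent
As in the reduction of~\cite{LW}, our thresholds are given as rational
multiples of the constant $\gamma$. For rational $\gamma$ they are ordinary
rational numbers.

A {\em $q$-colouring} of a simple graph $H=(V,E)$ is a map $\chi:V\to\Z_q$ with
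$\chi(u)\neq\chi(v)$ for all $uv\in E$. We identify $\chi$ with the set
$\{(v,\chi(v))\mid v\in V\}$. It is NP-hard to decide whether a graph has a
$3$-colouring~\cite{GJS}.

\begin{theorem}[{Liu and Wei \cite[Thm.~13]{LW}}]\label{thm:main}
If $\lambda<-\gamma$, then $\DGD$ is NP-hard.
\end{theorem}

\begin{proof}
Given a graph $H=(V,E)$ with $n\geq2$ nodes, let $\FR=V\times\Z_3$. Two
distinct requirements $(u,i)$ and $(v,j)$ {\em clash} if $u=v$, or if $uv\in E$
and $i=j$. Let $\A$ be the plain primitive on $\FR$ whose constraints are the
pairs that do not clash. The requirement $(v,i)$ lies in
$m_v=3(n-1)-\deg(v)\geq1$ constraints, a number independent of $i$.
By~\eqref{eq:sigma}, a non-clashing pair $(u,i),(v,j)$ has relevance index
$p_{uv}=\gamma/(m_u+m_v-1)>0$. Set
\[
w=\sum_{\{u,v\}\subseteq V,\ u\neq v}p_{uv}.
\]
As $w/\gamma$ is a sum of $\binom n2$ unit fractions with denominators $O(n)$,
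the instance $(\A,w)$ is computable in polynomial time. We claim that for every
coalition $D$,
\begin{equation}\label{eq:key}
\nu(D)=w\ \text{ if $D$ is a colouring of $H$,}\qquad
\nu(D)<w\ \text{ otherwise.}
\end{equation}

If $D$ has no clash, then it is a colouring of the subgraph induced by some
$U\subseteq V$, and $\nu(D)$ is the sum of $p_{uv}$ over the pairs in $U$. This
is $w$ if $U=V$, and less than $w$ otherwise.

If some $r=(v,i)\in D$ clashes with another member of $D$, then the sum
$\rho(r,D)$ has a term $\lambda$. It has at most $m_v$ positive terms, each at
most $\gamma/m_v$. So
\begin{equation}\label{eq:delete}
\rho(r,D)\leq\lambda+\gamma<0,
\end{equation}
and by~\eqref{eq:rho} deleting $r$ strictly increases the utility. Repeating
this leads to a coalition without clashes, whose utility is at most $w$. Hence
$\nu(D)<w$, which proves~\eqref{eq:key}.

If $H$ has no colouring, then by~\eqref{eq:key} no coalition attains $w$. If
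$H$ has a colouring $\chi$, then the colourings $\chi+a$ for $a\in\Z_3$
partition $\FR$, and each has utility $w$. A proper subset of one of them, or a
union of two of them, does not have exactly $n$ elements. It is therefore not a
colouring of $H$, and its utility is less than $w$. So this partition is a
solution that attains $w$.\qed
\end{proof}

\begin{example}
Let $\lambda<-\gamma$, and let $H$ be the path with edges $xy$ and $yz$. Then
$m_x=m_z=5$ and $m_y=4$, so $p_{xy}=p_{yz}=\gamma/8$ and $p_{xz}=\gamma/9$.
Although these payoffs differ, every colouring collects each of them once and
has utility $w=13\gamma/36$. One solution has the parts
\[
\{(x,0),(y,1),(z,0)\},\quad\{(x,1),(y,2),(z,1)\},\quad\{(x,2),(y,0),(z,2)\}.
\]
For $H=K_4$ every $p_{uv}$ is $\gamma/11$, so $w=6\gamma/11$. At most three
nodes can be coloured without a clash, and the largest utility is
$3\gamma/11$.
\end{example}

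The hypothesis $\lambda<-\gamma$ entered only in~\eqref{eq:delete}. Adding
colours makes the positive payoffs smaller, and this lets us remove the
hypothesis.

\begin{theorem}\label{thm:all}
For every fixed $\lambda<0$, the problem $\DGD$ is NP-hard, even for plain
attribute primitives.
\end{theorem}

\begin{proof}
Fix an integer $q\geq3$ with $\gamma/(q-1)+\lambda/2<0$. Deciding
$q$-colourability is NP-hard, because a graph is $3$-colourable iff its join
with a clique on $q-3$ nodes is $q$-colourable. Repeat the construction above
with $\Z_q$ in place of $\Z_3$. Now $m_v=q(n-1)-\deg(v)\geq(q-1)(n-1)$, and
still $p_{uv}\leq\gamma/m_v$. We only have to replace~\eqref{eq:delete}, that
is, to find in every coalition $D$ with a clash a member $r$ with
$\rho(r,D)<0$.

Let $t$ be the largest number of members of $D$ that have the same node. Some
$r\in D$ clashes with at least $t/2$ members of $D$. Indeed, if $t=1$ take a
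member of any clashing pair, and if $t\geq2$ take one of $t$ members with the
same node. The positive terms of $\rho(r,D)$ come from the $n-1$ nodes other
than that of $r$, at most $t$ from each. Therefore
\[
\rho(r,D)\leq t(n-1)\cdot\frac{\gamma}{(q-1)(n-1)}+\frac t2\,\lambda
=t\left(\frac{\gamma}{q-1}+\frac\lambda2\right)<0.
\]
The rest of the proof is unchanged, with the $q$ shifts $\chi+a$, $a\in\Z_q$,
as the solution.\qed
\end{proof}

\section{Related Work}\label{sec:related}
Liu and Wei introduce the model and state Thm.~\ref{thm:main} in~\cite{LW}. We
keep two ideas from their argument: the use of two-element constraints, and the
deletion of a requirement whose gain of at most $\gamma$ is outweighed by a
penalty. Their reduction, as written in the arXiv version, has a gap. Scenarios
in different blocks are given relevance index $\lambda$, but these terms are
left out when the utility of a clique is evaluated. Once they are included,
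every member $r$ of a coalition $D$ that meets two blocks has
$\rho(r,D)\leq\gamma+\lambda<0$. By~\cite[Defs.~7 and~8]{LW}, the utility of a
coalition of scenarios is a sum of terms of the form $\rho(r,D)$, $0$ or
$-|\rho(r,D)|$, so $\nu(D)\leq0$. A coalition inside one block has utility $0$,
since the tradeoff matrix vanishes there. Thus no coalition of that game
attains a positive threshold. The proof above shows that the theorem itself is
correct.

The combinatorial ingredients are classical. Our graph of clashes is the
Cartesian product of $H$ with $K_q$. The correspondence between its independent
sets of size $n$ and the $q$-colourings of $H$ is usually credited to Plesnevich
and Vizing~\cite{PV} or to Chv\'atal~\cite{Ch}. The partition into cyclic shifts
is the standard colouring of a Cartesian product, which goes back to
Sabidussi~\cite{Sa}. Zhang et al.~\cite{ZZQZL} encode adjacency by Jaccard
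similarity in a hardness proof for a different problem. What we add is the
observation that these constructions fit the decomposition game without any
gadget, as the symmetry between colours supplies both the threshold and the
solution.

Games whose utility is a sum over pairs are studied by Deng and
Papadimitriou~\cite{DP}. Dimitrov et al.~\cite{DBHS} study enemy-oriented
hedonic games, in which a large penalty forces stable coalitions to be cliques;
see also Woeginger's survey~\cite[Sect.~4]{Wo}. The hardness results for those
games concern other solution concepts, and their weights are not subject
to~\eqref{eq:sigma}. We use none of them.

\section{Conclusion and Future Work}\label{sec:conclusion}
A direct reduction from graph colouring shows that $\DGD$ is NP-hard for every
fixed negative penalty. The difficulty is already present among functional
requirements with pairwise constraints, before any tradeoff between quality
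attributes arises. Like the theorem of Liu and Wei, our results concern
solutions that attain a threshold. They do not settle the complexity of finding
an arbitrary solution, and it would be interesting to have an equally short
argument for that problem.

\end{document}
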